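\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sH}{\mathsf{H}}

\title{Optimal Multi-Item Auctions with Unreliable Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller holds a private signal about each buyer. The signal is either the buyer's valuation or an independent draw from her prior, and only the buyer knows which. For one buyer and one item, Tang, Tao, and Wang determined the optimal tradeoff between consistency and robustness in this model.

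We prove that the same tradeoff is achievable, and is optimal, in every downward-closed environment. There may be any number of independent buyers and any number of items, with arbitrary combinatorial valuations and arbitrary correlation across items. In particular, one mechanism extracts the entire first-best welfare when all signals are accurate and earns half of the optimal Bayesian revenue no matter which signals are hallucinated. Another achieves approximately $0.822$ in both respects. We also give guarantees against a seller who is told which signals are accurate.
\end{abstract}

\section{Introduction}

Sellers increasingly receive machine-generated predictions of what their customers are willing to pay. A correct prediction allows full surplus extraction. A hallucinated one looks just as plausible, and a seller who trusts it may earn far less than he would by ignoring it.

Tang, Tao, and Wang~\cite{TTW} showed that much of this conflict disappears if the seller hides the prediction and the buyer knows whether it is reliable. They found the exact tradeoff for one buyer and one item, and proposed multiple bidders as a direction for further work. Their analysis describes a mechanism as a random posted price and then searches for the worst revenue curve. Neither object is available when there are several items. With correlated values, no menu of bounded size guarantees a positive fraction of the optimal revenue, even for one buyer~\cite{BCKW,HN}. With several buyers, changing the offer to one of them also changes the incentives of the rest. This leads to our question:
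\begin{quote}
How much more does an unreliable signal cost when there are many buyers and many items?
\end{quote}
We show that, in the worst case, it costs nothing more.

\subsection{Our Model}

There are $n$ buyers with independent valuations $v_i\sim\F_i$. A valuation assigns a value to each outcome that the buyer might receive, such as each bundle of items. The feasibility constraint is downward closed: any buyer's outcome can be withdrawn without affecting the others.

The seller privately observes a signal $s_i$ for each buyer. For an unknown set $A\subseteq[n]$, the signals are \emph{accurate}, meaning $s_i=v_i$. The other signals are \emph{hallucinatory}, meaning that they are independent draws from $\F_i$. Buyer $i$ knows $v_i$ and whether $i\in A$. We require truthfulness for every $A$, so she needs no belief about the reliability of the other signals.

Let $\SW(v)$ be the maximum welfare at the profile $v$, and let $\opt$ be the optimal Bayesian revenue without signals. Write $\Rev_A$ for the expected revenue of a mechanism when the accurate set is $A$. The mechanism is
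\begin{itemize}
\item \emph{$C$-consistent} if, when $A=[n]$, it earns at least $C\cdot\SW(v)$ at every profile $v$;
\item \emph{$R$-robust} if $\Rev_A\ge R\cdot\opt$ for every $A\subseteq[n]$.
\end{itemize}
For one buyer and one item, these conditions imply those of~\cite{TTW}. It is important that robustness covers every $A$. Otherwise the seller could pay for truthfulness by running losses on the mixed profiles.

\subsection{Our Results}

The frontier found in~\cite{TTW} is
\[
R^\star(C)=\inf_{\beta>0}\Bigl[(1+\beta)-C(\beta+\beta^2)\ln\bigl(1+\tfrac1\beta\bigr)\Bigr].
\]
It satisfies $R^\star(1)=1/2$ and has the fixed point $c^\star\approx0.822$.

\begin{theorem}[The frontier is universal]\label{thm:main}
Fix any downward-closed environment and any $C\in[0,1]$.
\begin{itemize}
\item (Achievability) For all independent priors, some truthful mechanism is $C$-consistent and $R^\star(C)$-robust.
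\item (Optimality) If $R>R^\star(C)$, there are priors under which no truthful mechanism is $C$-consistent and $R$-robust.
\end{itemize}
\end{theorem}

The main theorem of~\cite{TTW} is the case of one buyer and one item. Our contribution is achievability, which is new already for one buyer and two items, and for two buyers and one item. Optimality follows by embedding their hard distribution.

\paragraph{Technical Overview.}
We treat an optimal mechanism for the prior as a black box and modify it separately for each buyer, in a way that depends on her signal.

\emph{Step 1: Limiting the rent.} An accurate buyer can claim that her signal is hallucinatory. The seller must therefore leave her the utility that type $s$ obtains from the offer made at signal $s$. We call its expectation the \emph{rent}. To reduce it, we view the buyer's types as agents in an assignment market whose goods are her interim allocations. We repeatedly compute the highest market-clearing prices and delete one good and one agent. Each round yields an offer that leaves the deleted agent no utility. With a suitable rule for choosing the good, the revenues of these offers telescope to the function that defines $R^\star$.

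\emph{Step 2: Combining the buyers.} Each offer only permutes or withdraws interim allocations, so the other buyers cannot detect it. Rebates then make it optimal to report the reliability of one's signal truthfully.

\paragraph{An Informed Seller.}
A more demanding benchmark is $\opt_A$, the optimal revenue of a seller who is told $A$. It increases from $\opt$ at $A=\emptyset$ to $\E[\SW]$ at $A=[n]$. Call an instance \emph{single-parameter} if each buyer has one non-null outcome, and her value for it has a continuous positive density on an interval.

\begin{theorem}\label{thm:informed}
For every $C\in[0,1]$, some truthful $C$-consistent mechanism satisfies
\[
\Rev_A\ge\min\{C,\,1-C/2\}\cdot\opt_A\qquad\text{for all }A\subseteq[n].
\]
In single-parameter instances, $1-C/2$ can be replaced by $R^\star(C)$. Thus the ratio $2/3$ is always achievable. In single-parameter instances the ratio $c^\star$ is achievable and is best possible.
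\end{theorem}

\paragraph{Mixtures.}
The authors of~\cite{TTW} also ask about signals that are accurate only with some probability. For atomless priors, the guessing device from their paper lets us handle this case.

\begin{corollary}\label{cor:mix}
If the priors are atomless, the mechanisms of Theorems~\ref{thm:main} and~\ref{thm:informed} need only ask for valuations. They keep their guarantees and are truthful whatever the buyers believe about $A$, including about the accuracy of their own signals.
\end{corollary}

\subsection{Related Work}

\paragraph{Mechanism Design with Hidden Signals.}
The closest work is~\cite{TTW}. From it we take the model, the function $R^\star$, the hard distribution, the penalty for false claims of accuracy, and the observation that consistency caps the utility of a buyer who reports a hallucination. Signal-contingent transfers go back to Cr\'emer and McLean~\cite{CM}. Hidden samples are used for prior-independent pricing of one item in~\cite{FHL,TTW2}.

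\paragraph{Mechanism Design with Predictions.}
The consistency--robustness framework is due to Lykouris and Vassilvitskii~\cite{LV}. Lobel, Moreira, and Mouchtaki~\cite{LMM} design auctions when the hallucination probabilities are known. Balcan, Prasad, and Sandholm~\cite{BPS} treat multidimensional types, with guarantees that are relative to total surplus and depend on the quality of the prediction. Sundar, Sun, Prasad, and Sharma~\cite{SSPS} find the frontier for prior-free auctions with a predicted price.

\paragraph{Black-Box Reductions.}
The connection between incentive compatibility and assignment markets rests on Rochet~\cite{Roc}. Bei and Huang~\cite{BH} and Hartline, Kleinberg, and Malekian~\cite{HKM} used it to rematch types while preserving their distribution. Revenue versions of this idea appear in~\cite{DW,RW}. We use that framework, together with the familiar fact that a proportional discount moves buyers toward more expensive options~\cite{BBHM}. The new ingredient is the deletion procedure and its analysis in Lemma~\ref{lem:peel}.

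\section{Preliminary}

Buyer $i$ has a finite set $X_i$ of outcomes, consisting of a null outcome $\bot$ and at least one other. An \emph{environment} is a set $\X\subseteq\prod_iX_i$ of feasible allocations that is closed under replacing a coordinate by $\bot$. We assume that every outcome occurs in some feasible allocation. Let $\Delta_i$ be the set of lotteries over $X_i$.

The valuation $v_i$ lies in a compact set $V_i\subseteq[0,v_{\max}]^{X_i}$ and has $v_i(\bot)=0$. Its value for a lottery $x$ is $v_i\cdot x$. The prior $\F_i$ is any Borel distribution on $V_i$ other than a point mass. Bounded values and non-degenerate priors are also assumed in~\cite{TTW}.

A mechanism asks each buyer for a valuation and a regime, $\sA$ or $\sH$. It maps the reports and signals to a random feasible allocation and to payments, which may be negative. It is \emph{truthful} if, for every $A$, $i$, and $v_i\in V_i$, reporting truthfully maximizes buyer $i$'s expected utility and makes it nonnegative. Here the others report truthfully, and the expectation is conditional on $v_i$. For one buyer and one item, these are the IC and IR constraints of~\cite{TTW}.

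\paragraph{Utility functions.}
A lottery $x$ \emph{supports} $U:V_i\to\mathbb R$ at $v$ if $U(v')\ge U(v)+(v'-v)\cdot x$ for all $v'\in V_i$. An interim allocation and payment rule $(\pi,p)$ is incentive compatible exactly when each $\pi(v)$ supports $u(v)=v\cdot\pi(v)-p(v)$ at $v$.

Let $\U_i$ be the set of functions $U:V_i\to[0,v_{\max}]$ that are supported at every point. They are $1$-Lipschitz in the maximum norm, and $\U_i$ is compact under uniform convergence. The function
\[
\delta(U,v,x)=\max_{v'\in V_i}\bigl[U(v)+(v'-v)\cdot x-U(v')\bigr]
\]
is nonnegative, continuous, and convex in $x$. It vanishes exactly when $x$ supports $U$ at $v$. Whenever we need a Borel choice of supporting lottery, we take the lexicographically least one.

\paragraph{Benchmarks.}
An \emph{$A$-mechanism} consists of an allocation rule $y$, defined on valuation profiles, and payments for the buyers outside $A$. It must be Bayesian incentive compatible and interim individually rational for those buyers. Let $\pi_i$ and $p_j$ be its interim rules, and put $W_i=\E[v_i\cdot\pi_i(v_i)]$ and $P_j=\E[p_j(v_j)]$. Then
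\[
\opt_A=\sup\Bigl(\sum_{i\in A}W_i+\sum_{j\notin A}P_j\Bigr),\qquad \opt=\opt_\emptyset .
\]
To \emph{remove} buyer $j$ from a mechanism, we substitute a fresh sample for $v_j$, withdraw her outcome, and charge her nothing. The other buyers' interim rules do not change.

We can also prescribe interim lotteries on null sets $Z_i\subseteq V_i$. When exactly one buyer has $v_i\in Z_i$, we give her the prescribed lottery and give everyone else $\bot$. This leaves all interim lotteries outside the sets $Z_i$ unchanged.

\begin{lemma}\label{lem:exist}
The supremum $\opt_A$ is attained. In an optimal $A$-mechanism, every $j\notin A$ has interim utility $u_j\in\U_j$ and $P_j\ge0$.
\end{lemma}
\begin{proof}
Take a maximizing sequence $(y^m,u^m)$. Raising payments by constants, we may assume $\min u_j^m=0$, so that $u_j^m\in\U_j$. Along a subsequence, $y^m\to y$ weakly in $L^2$ and $u_j^m\to u_j$ uniformly. The interim allocations converge weakly as well. Since $\delta$ is convex and continuous,
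\[
\E\,\delta(u_j,v_j,\pi_j(v_j))\le\liminf_m\E\,\delta(u_j,v_j,\pi_j^m(v_j))=0 .
\]
So $\pi_j$ supports $u_j$ outside a null set, and on that set we prescribe supporting lotteries. With payments $v_j\cdot\pi_j(v_j)-u_j(v_j)$, we obtain an $A$-mechanism whose objective is the limit of the objectives.

In any optimal mechanism $\min u_j=0$, since otherwise we could raise $j$'s payments. Also $P_j\ge0$, since otherwise we could remove $j$.
\end{proof}

The next lemma lets us run an allocation rule on lotteries, which we call \emph{requests}, in place of valuations.

\begin{lemma}\label{lem:request}
Let $y$ be an allocation rule, and let $\nu_i$ be the law of $\pi_i(v_i)$. There is an allocation rule $\hat y$ on $\prod_i\Delta_i$ with the following property. If the buyers $j\ne i$ submit independent requests with laws $\nu_j$, then any request $\sigma_i\in\Delta_i$ gives buyer $i$ the interim lottery $\sigma_i$.
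\end{lemma}
\begin{proof}
Put $\hat y(\sigma)=\E[y(v)\mid\pi_j(v_j)=\sigma_j\text{ for all }j]$. By independence and the tower property, the claim holds for $\nu_i$-almost every $\sigma_i$. On the exceptional null sets, prescribe the lottery $\sigma_i$ as above.
\end{proof}

Finally, we recall the highest competitive prices of an assignment market. The result is usually stated for nonnegative weights. The version below follows by replacing negative weights with zero.

\begin{lemma}[\cite{SS,Leo,GS}]\label{lem:prices}
Let $B$ and $G$ be finite sets of agents and goods, with real weights $w_{ag}$. Let $\Omega(B,G)$ be the maximum weight of a matching, and put
\[
q_g=\Omega(B,G)-\Omega(B,G\setminus g)\ge0 .
\]
In every maximum-weight matching, each agent $a$ obtains utility $\max\{0,\max_g(w_{ag}-q_g)\}$. Here a matched agent pays the price of her good, and an unmatched agent has utility zero.
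\end{lemma}

\section{Warm-up: One Buyer and Perfect Consistency}

The main idea is easiest to see for one buyer and $C=1$. Take a compact menu of lotteries with nonnegative prices that contains $\bot$ at price zero. Let $p(v)$ be the price that type $v$ pays. We want an offer that depends on $s$ and leaves type $s$ no utility. An accurate buyer then loses nothing by confirming her signal and paying her full value.

The obvious attempt is an entry fee equal to the utility of type $s$. With several items, however, the types that this fee drives away may be the ones who pay the most. We therefore halve all prices first. Let $e(v)$ be the utility of type $v$ in the discounted menu, and charge the entry fee $e(s)$.

Type $s$ could keep her old option, so $e(s)\ge p(s)/2$. Type $v$ enters when $e(v)\ge e(s)$. Adding her two revealed-preference inequalities shows that her new option had an original price of at least $p(v)$. She therefore pays at least $(p(s)+p(v))/2$ in total. For independent $s$ and $v$, symmetry gives revenue at least
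\[
\E\Bigl[\tfrac{p(s)+p(v)}2\cdot\mathbf 1[e(v)\ge e(s)]\Bigr]\ge\tfrac12\,\E[p(v)] .
\]

The general case requires two changes. For $C<1$, the discount must vary with the rank of the signal. For $n>1$, we cannot let all types move to the most attractive options, because each option is in limited supply.

\section{Optimal Consistency--Robustness Tradeoff (Theorem~\ref{thm:main})}

\subsection{Limiting the Rent}

In this subsection we fix one buyer and drop her index. Let $(\pi,p)$ be an incentive compatible interim rule with utility $u\in\U$. Let $\nu$ be the law of $\pi(v)$, and put $W=\E[v\cdot\pi(v)]$ and $P=\E[p(v)]$. We assume $P\ge0$.

A \emph{sale} is a pair $(U,\mu)$, where $U\in\U$ and $\mu$ is a distribution over triples $(v,\sigma,x)\in V\times\Delta\times\Delta$. We require that, almost surely, $x\in\{\sigma,\bot\}$ and $x$ supports $U$ at $v$. The interpretation is that type $v$ submits the request $\sigma$, receives $x$, and pays $v\cdot x-U(v)$. The \emph{revenue} of the sale is $\E_\mu[v\cdot x-U(v)]$. It is a sale \emph{for $(\F,\nu)$} if $v\sim\F$ and $\sigma\sim\nu$ under $\mu$.

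There are two immediate examples, both with $\sigma=\pi(v)$. The \emph{original sale} has $U=u$ and $x=\sigma$. The \emph{null sale} has $U=0$ and $x=\bot$.

Give $\mu$ the weak topology. The support condition says that $\E_\mu[\delta(U,v,x)]=0$, which is a closed condition. Hence the sales form a compact metrizable space, and revenue is continuous on it.

A \emph{scheme for $(\F,\nu)$} is a joint distribution of a signal $s\sim\F$ and a sale $(U,\mu)$ for $(\F,\nu)$. Its \emph{rent} is $\E[U(s)]$, and its revenue is the expected revenue of the sale.

\begin{proposition}\label{prop:rent}
For every $C\in[0,1]$, some scheme for $(\F,\nu)$ has rent at most $\min\{(1-C)W,\,W-P\}$ and revenue at least $R^\star(C)\,P$.
\end{proposition}

\paragraph{Finite Markets.}
We first suppose that $\F$ is uniform on a list $v_1,\dots,v_N$, with repetitions allowed. Write $\pi_a,p_a,u_a$ for the values of $\pi,p,u$ at $v_a$. Consider the assignment market with agents $[N]$, goods $[N]$, and weights $w_{ag}=v_a\cdot\pi_g$. Incentive compatibility gives
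\begin{equation}\label{eq:ic}
0\le w_{ag}\le u_a+p_g,\qquad w_{aa}=u_a+p_a .
\end{equation}
The weights are nonnegative, so every submarket has a maximum-weight matching that covers its smaller side.

The following lemma turns the prices of a submarket into a sale to all agents.

\begin{lemma}\label{lem:sub}
Let $B,G\subseteq[N]$ have the same positive size, and let $q$ be the prices of Lemma~\ref{lem:prices} for $(B,G)$. There is a sale for $(\F,\nu)$ with revenue at least $\frac1N\sum_{g\in G}q_g$ and with
\[
U(v)\le\max\Bigl\{0,\max_{g\in G}(v\cdot\pi_g-q_g)\Bigr\}\qquad\text{for all }v\in V .
\]
\end{lemma}
\begin{proof}
Let $M$ be a perfect maximum-weight matching of $(B,G)$. Form a second market with agents $[N]$, goods $G$, and weights $w_{ag}-q_g$. Among its maximum-weight matchings, choose $M'$ to share as many edges with $M$ as possible.

We claim that $M'$ covers $G$. If $g$ is uncovered, move its $M$-partner to $g$. By Lemma~\ref{lem:prices}, at prices $q$ she weakly prefers $g$ to every other good and to being unmatched. So the move does not lower the weight, and it adds a shared edge. This is a contradiction.

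Let $d\ge0$ be the prices of Lemma~\ref{lem:prices} for the second market. Define
\[
U(v)=\max\Bigl\{0,\max_{g\in G}(v\cdot\pi_g-q_g-d_g)\Bigr\},
\]
which belongs to $\U$. Extend $M'$ to a permutation $a\mapsto g(a)$ of $[N]$. Let $\mu$ be uniform on the triples $(v_a,\pi_{g(a)},x_a)$, where $x_a=\pi_{g(a)}$ if $M'$ matches $a$, and $x_a=\bot$ otherwise. By Lemma~\ref{lem:prices}, $x_a$ supports $U$ at $v_a$. The marginals are $\F$ and $\nu$, and the revenue is $\frac1N\sum_{g\in G}(q_g+d_g)$.
\end{proof}

Let $r_a$ be the largest revenue of a sale for $(\F,\nu)$ with $U(v_a)=0$. The null sale qualifies, and the maximum is attained by compactness. Define
\[
f(\beta)=(1+\beta)\int_0^1\frac{z}{z+\beta}\,dz=(1+\beta)-(\beta+\beta^2)\ln\bigl(1+\tfrac1\beta\bigr),
\]
so that
\begin{equation}\label{eq:R}
R^\star(C)=\inf_{\beta>0}\bigl[Cf(\beta)+(1-C)(1+\beta)\bigr].
\end{equation}

The next lemma is the core of the proof. Suppose that each unit of rent costs the seller $\beta$. The lemma bounds what he earns by choosing, at each signal, between the original sale and the best sale that leaves no rent.

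\begin{lemma}[Deletion Lemma]\label{lem:peel}
For every $\beta>0$,
\[
\frac1N\sum_{a=1}^N\max\{P-\beta u_a,\ r_a\}\ \ge\ f(\beta)\,P .
\]
\end{lemma}
\begin{proof}
Put
\[
\alpha_k=\frac{k}{k+\beta N},\qquad \Gamma_k=\sum_{l=1}^k\alpha_l,\qquad \theta_k=\frac{\Gamma_{k-1}}{(k-1)\alpha_k}\quad(k\ge2),
\]
with $\Gamma_0=0$ and $\theta_1=0$.

\emph{The procedure.} Start with $B_N=G_N=[N]$. For $k=N,\dots,1$, let $q^k$ be the prices of Lemma~\ref{lem:prices} for $(B_k,G_k)$, and make two deletions.
\begin{enumerate}
\item Choose $g_k\in G_k$ to minimize $q^k_g-(1-\theta_k)p_g$. Set $G_{k-1}=G_k\setminus g_k$.
\item Take a maximum-weight matching of $(B_k,G_{k-1})$ that covers $G_{k-1}$. Let $a_k$ be the agent it leaves out, and set $B_{k-1}=B_k\setminus a_k$.
\end{enumerate}
The agents $a_1,\dots,a_N$ enumerate $[N]$. Writing $\Omega_k=\Omega(B_k,G_k)$, we have
\begin{equation}\label{eq:diff}
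q^k_{g_k}=\Omega_k-\Omega_{k-1}.
\end{equation}

\emph{The deleted agent has no utility.} Let $U^k_a=\max\{0,\max_{g\in G_k}(w_{ag}-q^k_g)\}$. Applying Lemma~\ref{lem:prices} to a perfect optimal matching gives
\[
\Omega_k=\sum_{a\in B_k}U^k_a+\sum_{g\in G_k}q^k_g .
\]
On the other hand, $w_{ag}\le U^k_a+q^k_g$ implies
\[
\Omega_{k-1}\le\sum_{a\in B_{k-1}}U^k_a+\sum_{g\in G_{k-1}}q^k_g .
\]
Subtracting and using~\eqref{eq:diff} shows that $U^k_{a_k}=0$.

Let $\bar p_k$ be the average of $p_g$ over $G_k$, with $\bar p_0=0$. Lemma~\ref{lem:sub} and the choice of $g_k$ now give
\begin{equation}\label{eq:r1}
r_{a_k}\ge\frac1N\sum_{g\in G_k}q^k_g\ge\frac kN\Bigl[q^k_{g_k}+(1-\theta_k)(\bar p_k-p_{g_k})\Bigr].
\end{equation}

\emph{Comparison with the original prices.} Define
\[
D_k=\sum_{a\in B_k}u_a+\sum_{g\in G_k}p_g-\Omega_k .
\]
By~\eqref{eq:ic}, $D_k\ge0$ for all $k$, and $D_0=D_N=0$. By~\eqref{eq:diff},
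\[
q^k_{g_k}=u_{a_k}+p_{g_k}+D_{k-1}-D_k .
\]
We also have $p_{g_k}-\bar p_k=(k-1)(\bar p_k-\bar p_{k-1})$. Substituting both identities into~\eqref{eq:r1} yields
\[
r_{a_k}\ge\frac kN\Bigl[u_{a_k}+\bar p_k+\theta_k(k-1)(\bar p_k-\bar p_{k-1})+D_{k-1}-D_k\Bigr].
\]

\emph{Telescoping.} Bound the maximum from below by the average with weights $\alpha_k$ and $1-\alpha_k$. Since $(1-\alpha_k)k/N=\beta\alpha_k$, the terms in $u_{a_k}$ cancel. Since $\alpha_k\theta_k(k-1)=\Gamma_{k-1}$, what remains is
\[
\max\{P-\beta u_{a_k},\,r_{a_k}\}\ge\alpha_kP+\beta\bigl(\Gamma_k\bar p_k-\Gamma_{k-1}\bar p_{k-1}\bigr)+\beta\alpha_k(D_{k-1}-D_k).
\]
Now sum over $k$. Because $\bar p_N=P$, the first two terms sum to $(1+\beta)\Gamma_NP$. The last term sums to
\[
\beta\sum_{k=1}^{N-1}(\alpha_{k+1}-\alpha_k)D_k\ge0 .
\]
Finally, $\Gamma_N/N$ is the right Riemann sum of the increasing function $z/(z+\beta)$ on $[0,1]$. Hence $(1+\beta)\Gamma_N/N\ge f(\beta)$, and the lemma follows from $P\ge0$.
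\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rent}]
Begin with a finite market. Draw $a$ uniformly and put $s=v_a$. With probability $t_a$ use the original sale, and otherwise use a sale that attains $r_a$. The rent is $\frac1N\sum_at_au_a$, which is at most $W-P$. Choose $t\in[0,1]^N$ to maximize revenue subject to the rent being at most $(1-C)W$. This linear program is feasible, and by duality its value is
\[
\inf_{\beta>0}\Bigl[\frac1N\sum_a\max\{P-\beta u_a,r_a\}+\beta(1-C)W\Bigr].
\]
The average of the maxima is at least $f(\beta)P$ by Lemma~\ref{lem:peel}. It is also at least $P-\beta(W-P)$. Combining these bounds with weights $C$ and $1-C$ shows that the bracket is at least $[Cf(\beta)+(1-C)(1+\beta)]P$. By~\eqref{eq:R}, the revenue is at least $R^\star(C)P$.

Now let $\F$ be arbitrary. If $P=0$, use the null sale. Otherwise, take a sequence $v_1,v_2,\dots$ for which the empirical laws of $(v_a,\pi(v_a))$ converge weakly to the law of $(v,\pi(v))$. Almost every i.i.d.\ sequence has this property. Since $u$ is continuous, the empirical quantities satisfy $W_N\to W$ and $P_N\to P>0$.

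For large $N$, the finite case gives a scheme for the empirical pair $(\F_N,\nu_N)$. These schemes are distributions on a fixed compact space of signals and sales, so a subsequence converges weakly. Rent and revenue are expectations of continuous functions, so their bounds pass to the limit. The signal has law $\F$ in the limit. The distance from the two marginals of $\mu$ to $(\F,\nu)$, in any metric for weak convergence, is also a continuous function of the sale. Its expectation tends to zero, so the limiting sale is almost surely a sale for $(\F,\nu)$.
\end{proof}

\subsection{Combining the Buyers}

For each $A\subseteq[n]$, fix an $A$-mechanism $\M^A$, and mark its associated quantities with the superscript $A$. We take $\M^{[n]}$ to maximize welfare at every profile. For each $j\notin A$, fix a scheme for $(\F_j,\nu_j^A)$ with rent $\rho_j^A$ and revenue $r_j^A$.

\begin{proposition}\label{prop:glue}
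There is a truthful mechanism with
\begin{equation}\label{eq:rev}
\Rev_A=\sum_{i\in A}\bigl(W_i^A-\rho_i^{A\setminus i}\bigr)+\sum_{j\notin A}r_j^A\qquad\text{for all }A .
\end{equation}
It is $C$-consistent whenever $\sum_i\rho_i^{[n]\setminus i}\le(1-C)\,\E[\SW]$.
\end{proposition}
\begin{proof}
No prior is a point mass. Therefore $\E[\SW]>0$, and there is $\kappa>0$ such that $\F_i(\{v\})\le1-\kappa$ for all $i$ and $v$. Let $v'$ be the reported valuations, and let $A$ be the set of buyers who report $\sA$. The mechanism proceeds as follows.
\begin{enumerate}
\item For $i\in A$, submit the request $\sigma_i=\pi_i^A(s_i)$.
\item For $j\notin A$, draw a sale $(U_j,\mu_j)$ from her scheme, conditional on $s_j$. Draw $(\sigma_j,x_j)$ from $\mu_j$, conditional on the first coordinate being $v'_j$. We use jointly Borel versions of these conditional laws. If $x_j$ does not support $U_j$ at $v'_j$, replace both $\sigma_j$ and $x_j$ by a lottery that does.
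\item Allocate according to $\hat y^A(\sigma)$ from Lemma~\ref{lem:request}, and withdraw the outcome of each $j\notin A$ with $x_j=\bot$. If $A=[n]$, run $\M^{[n]}$ on $s$ instead.
\item Charge each $i\in A$ the value that $s_i$ assigns to her outcome. Add a penalty of $2v_{\max}/\kappa$ if $v'_i\ne s_i$. Charge each $j\notin A$ the amount $v'_j\cdot x_j-U_j(v'_j)+U_j(s_j)$.
\item Pay every buyer $i$ the rebate $\rho_i^{A\setminus i}\cdot\SW(s)/\E[\SW]$.
\end{enumerate}

Fix a buyer $i$, and suppose that the others are truthful. For $j\ne i$ outside $A$, the valuation $v_j$ is independent of the sale. So the replacement in step~2 has probability zero, and $\sigma_j\sim\nu_j^A$. The same law holds for $j\ne i$ in $A$. These requests are independent of each other and of buyer $i$'s signal, valuation, and random draws. By Lemma~\ref{lem:request}, she therefore receives the interim lottery $x_i$ if she reports $\sH$, and $\pi_i^A(s_i)$ if she reports $\sA$.

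Her rebate is nonnegative and does not depend on her own report, so we compare reports without it. Write $\rho=\rho_i^{A\setminus i}$. Given the sale and the signal, the report $(v'_i,\sH)$ has utility
\begin{equation}\label{eq:dev}
\E\bigl[U_i(v'_i)+(v_i-v'_i)\cdot x_i\bigr]-U_i(s_i)\le U_i(v_i)-U_i(s_i),
\end{equation}
with equality when $v'_i=v_i$.

\emph{Accurate signal.} The truthful report has utility zero. Any other report of regime $\sA$ incurs the penalty. By~\eqref{eq:dev} with $s_i=v_i$, a report of regime $\sH$ has utility at most zero.

\emph{Hallucinatory signal.} By~\eqref{eq:dev}, the true valuation is the best report of regime $\sH$. Its expected utility is $\E[U_i(v_i)]-\rho\ge-\rho$. A report of regime $\sA$ incurs the penalty with probability at least $\kappa$, so its expected utility is at most $v_{\max}-2v_{\max}\le-\rho$. The signal profile has law $\prod_j\F_j$ given $v_i$, so her expected rebate is $\rho$. Hence participation is individually rational.

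This proves truthfulness. In expectation, an accurate buyer pays $W_i^A$ less her rebate. For a hallucinatory buyer, the rebate cancels the charge $U_j(s_j)$, leaving $r_j^A$. This gives~\eqref{eq:rev}. When $A=[n]$, the revenue at $v$ is
\[
\Bigl(1-\frac{\sum_i\rho_i^{[n]\setminus i}}{\E[\SW]}\Bigr)\SW(v),
\]
which gives the claim about consistency.
\end{proof}

\subsection{Worst-case Robustness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Achievability.} Take an optimal $\emptyset$-mechanism from Lemma~\ref{lem:exist}, with quantities $W_i$ and $P_i$. Use it as $\M^A$ for every $A\ne[n]$, and use the schemes of Proposition~\ref{prop:rent}. Their rents $\rho_i$ and revenues $r_i$ satisfy
\[
\rho_i\le(1-C)W_i,\qquad W_i-\rho_i\ge P_i,\qquad r_i\ge R^\star(C)P_i .
\]
Since $\sum_iW_i\le\E[\SW]$, the mechanism of Proposition~\ref{prop:glue} is $C$-consistent. Letting $\beta\to0$ shows that $R^\star(C)\le1$. So for $A\ne[n]$, equation~\eqref{eq:rev} gives
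\[
\Rev_A\ge\sum_{i\in A}P_i+R^\star(C)\sum_{j\notin A}P_j\ge R^\star(C)\cdot\opt .
\]
For $A=[n]$, it gives $\Rev_{[n]}=\E[\SW]-\sum_i\rho_i\ge\sum_i(W_i-\rho_i)\ge\opt$.

\emph{Optimality.} We embed the distribution of~\cite{TTW}. Fix $\beta,\epsilon>0$, and put $h=1+1/\beta$ and $\eta=(n-1)\epsilon$. Each buyer has one common value for all her non-null outcomes. For buyers $2,\dots,n$, this value is uniform on $[0,\epsilon]$. For buyer $1$, it lies in $[1,h]$ and exceeds $t$ with probability $(1+\beta)/t-\beta$. Its mean is $m=(1+\beta)\ln(1+1/\beta)$. Posting the price $1$ to buyer $1$ shows that $\opt\ge1$.

Consider a truthful mechanism with $\Rev_{[n]}\ge C\cdot\E[\SW]$, and let buyers $2,\dots,n$ be accurate. By individual rationality, they pay at most $\eta$ in expectation, whatever the regime of buyer $1$. Her utility $u_\sA$ in the accurate regime therefore satisfies $\E[u_\sA]\le(1-C)m+\eta$.

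Suppose that she reports $(h,\sH)$ when her signal is $s$. Let $\xi(s)$ be her probability of service and $\tau(s)$ her expected payment. Truthfulness in the accurate regime gives $s\,\xi(s)-\tau(s)\le u_\sA(s)$. Her utility in the hallucinatory regime thus satisfies
\[
u_\sH(h)=\E[h\,\xi(s)-\tau(s)]\le\E[h-s]+\E[u_\sA(s)]\le h-Cm+\eta .
\]
For this prior, the virtual value times the density is the constant $\beta$. By the envelope formula, her expected payment in the hallucinatory regime is
\[
\beta\bigl(u_\sH(h)-u_\sH(1)\bigr)-u_\sH(1)\le\beta\,u_\sH(h).
\]
It follows that
\[
\Rev_{[n]\setminus1}\le(1+\beta)-C(\beta+\beta^2)\ln\bigl(1+\tfrac1\beta\bigr)+(1+\beta)\eta .
\]
If $R>R^\star(C)$, a suitable $\beta$ and a small $\epsilon$ make the right side less than $R$.
\end{proof}

\section{Competing with an Informed Seller}

We now let $\M^A$ be an optimal $A$-mechanism for every $A$. The remaining task is to pay buyer $j$'s rent in $\M^A$ out of the value she receives in $\M^{A\cup j}$.

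\begin{proof}[Proof of Theorem~\ref{thm:informed}]
Suppose we can choose schemes with
\begin{equation}\label{eq:goal}
\rho_j^A\le(1-C)\,W_j^{A\cup j}\quad\text{and}\quad r_j^A\ge R\cdot P_j^A\qquad\text{for all }j\notin A .
\end{equation}
Then Proposition~\ref{prop:glue} gives a $C$-consistent mechanism with
\[
\Rev_A\ge C\sum_{i\in A}W_i^A+R\sum_{j\notin A}P_j^A\ge\min\{C,R\}\cdot\opt_A .
\]

\emph{General instances.} The mechanism $\M^A$ is also an $(A\cup j)$-mechanism. Removing $j$ from $\M^{A\cup j}$ gives an $A$-mechanism. These two facts imply
\[
W_j^A-P_j^A\le\opt_{A\cup j}-\opt_A\le W_j^{A\cup j}.
\]
Since $(1+\beta)z/(z+\beta)\ge z$ on $[0,1]$, we have $f\ge1/2$. Proposition~\ref{prop:rent} with parameter $1$ therefore gives a scheme with rent zero and revenue at least $P_j^A/2$. Use this scheme with probability $C$, and use the original sale otherwise. The rent is $(1-C)(W_j^A-P_j^A)$, and the revenue is at least $(1-C/2)P_j^A$. This proves~\eqref{eq:goal} with $R=1-C/2$.

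\emph{Single-parameter instances.} Myerson~\cite{Mye} gives nondecreasing ironed virtual values $\bar\varphi_j(v)\le v$ with the following property. Every incentive compatible and individually rational interim rule satisfies $P_j\le\E[\bar\varphi_j(v_j)\pi_j(v_j)]$. If $\pi_j$ is a nondecreasing function of $\bar\varphi_j(v_j)$, then suitable payments attain equality.

We may therefore let $\M^A$ serve a feasible set of maximum weight, breaking ties by a fixed order. The weight of a buyer is $v_i$ for $i\in A$ and $\bar\varphi_j(v_j)$ for $j\notin A$. Moving $j$ into $A$ weakly raises her weight and changes no other weight. So she is served in $\M^{A\cup j}$ whenever she is served in $\M^A$, and $W_j^A\le W_j^{A\cup j}$. Proposition~\ref{prop:rent} now gives~\eqref{eq:goal} with $R=R^\star(C)$.

The two stated ratios follow by taking $C=2/3$ and $C=c^\star$. For tightness, suppose that $\Rev_A\ge c\cdot\opt_A$ for all $A$. Then $\Rev_{[n]}\ge c\cdot\E[\SW]$ and $\Rev_{[n]\setminus1}\ge c\cdot\opt$. The optimality argument for Theorem~\ref{thm:main} uses only these two inequalities, and its priors have continuous positive densities. So a ratio $c$ that holds for all such priors satisfies $c\le R^\star(c)$. Since $R^\star$ is nonincreasing, $c\le c^\star$.
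\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Ask buyer $i$ only for $v'_i$, and enter the regime $\sA$ on her behalf exactly when $v'_i=s_i$. If her signal is accurate, telling the truth becomes the report $(v_i,\sA)$, and a lie becomes $(v'_i,\sH)$. If it is hallucinatory, every $v'_i$ becomes $(v'_i,\sH)$ almost surely, because the prior has no atoms. Payments are bounded, so this null event has no effect on expectations.

Thus, for every $A$, reporting $v_i$ is optimal and individually rational, and the revenue is unchanged. Averaging over any belief about $A$ preserves both incentive properties.
\end{proof}

\section{Conclusion}

The tradeoff that Tang, Tao, and Wang found for posted pricing governs every downward-closed environment, and a single item already gives the worst case. The proof uses no description of the optimal mechanism beyond the assignment market formed by its interim allocations. Three questions remain open.
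\begin{itemize}
\item For multidimensional buyers, Theorem~\ref{thm:informed} places the best ratio against an informed seller between $2/3$ and $c^\star$. We have not determined it.
\item Our mechanisms are Bayesian incentive compatible and, like those of~\cite{TTW}, use interim individual rationality and payments to buyers. We do not know the frontier under ex post constraints.
\item Lemma~\ref{lem:request} relies on independence across buyers. When valuations are correlated, one buyer's signal is informative about the others, and a different argument is needed.
\end{itemize}

\end{document}
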